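# Sharp Feasibility and Optimality Thresholds for Randomly Projected Semidefinite Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Random projection shrinks a semidefinite program (SDP) through the substitution $X=P^\top YP$, where $P$ is a random $k\times n$ matrix of density $\gamma$. We determine what the smaller problem computes. Up to a factor $1\pm\epsilon$ in $k$, the substitution has the same effect on feasibility and optimal value as adding one deterministic convex constraint, $(\operatorname{Tr}\sqrt X)^2\ge (n-k)\operatorname{Tr}X$. This holds for every SDP with $m$ constraints once $\gamma k$ exceeds $m$ by logarithmic factors. The constraints are met exactly, and nothing is assumed about ranks, norms, conditioning or strict feasibility. For well-spread constraints and solutions without very large eigenvalues, we extend the result to $m$ of order $\gamma k^2$, up to logarithms. In particular, the projected MAXCUT relaxation becomes feasible at $\gamma k^2\approx n$, up to logarithms. On dense random graphs it keeps asymptotically a fraction $\sqrt{k/n}$ of the advantage of the relaxation over a random cut.

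## 1. Introduction

Random projection replaces a large optimization problem by a small one whose data have been multiplied by a random matrix. It has been applied to linear programs [3] and quadratic programs [4]. The usual analysis projects an optimal solution and bounds the error with the Johnson–Lindenstrauss Lemma. This gives sufficient conditions for approximate feasibility and optimality, but it does not identify the value of the projected problem.

Bluhm and Stilck França [2] proposed to shrink the matrix variable of an SDP in this way. Guedes-Ayala, Poirion, Schewe and Takeda [1] studied the method for sparse projectors and tested it on combinatorial relaxations. In their experiments the projected problem switches abruptly from infeasible to feasible, and it recovers between 13% and 98% of the original value. They observe that feasibility is hard to predict, and they leave open how sparse the projector may be.

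Sharp thresholds are known for a convex cone meeting a random subspace [7, 8, 9]. Those results do not apply here, because the matrices $P^\top YP$ do not span a uniformly random subspace of matrix space. The closest work concerns the spectrum of $PAP^\top$ for dense $P$. For one matrix $A$, definiteness is studied up to constant factors in [5, 6], and the limiting spectral edge in proportional dimensions is classical [11]. Belinschi, Collins and Nechita [12] treat certain matrix families of fixed dimension by free probability. Montanari and Zhou [10] show that the one-dimensional projections of a Gaussian cloud lie in a Wasserstein ball, and our constraint is a matrix analogue of that ball. Finally, feasibility of the projected MAXCUT relaxation with Gaussian $P$ is the ellipsoid fitting problem. Its threshold $n=k^2/4$ was established in [13, 14], and non-Gaussian points are treated in [15]. We do not recover that constant. Our subject is general constraints and objectives, with densities that may tend to zero.

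In this paper we show that the projected problem is governed by the quantity
$$\delta(X)=n-\frac{(\operatorname{Tr}\sqrt X)^2}{\operatorname{Tr}X}.$$
To first order, a projection to dimension $k$ can reproduce the constraint and objective values of the matrices with $\delta(X)\le k$, and no other values. Section 2 introduces the resulting deterministic problem. Section 3 finds the dimension at which a quadratic form stops being definite on the row space of a sparse projector. Section 4 contains the main theorems, and Section 5 applies them to MAXCUT.

The proofs build on the barrier method of Batson, Spielman and Srivastava [16], which was adapted to random matrices in [17, 18]. They also use the trace exponential method of Ahlswede and Winter [19] and the golfing scheme of Gross [20]. None of the probability estimates of [1] is used.

## 2. The Projected Problem and Its Deterministic Counterpart

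Throughout, $n\ge3$, $1\le k\le n$ and $\gamma\in(0,1]$. The entries of $P\in\mathbb R^{k\times n}$ are independent copies of $\gamma^{-1/2}\beta\xi$. Here $\beta$ is Bernoulli with mean $\gamma$, and $\xi$ is an independent standard normal variable or an independent uniform sign. Up to an irrelevant scaling, these are the two projectors used in [1].

We write $g_1,\dots,g_k$ for the rows of $P$ and $V$ for their span. A generic row $g$ satisfies $\mathbb E\,gg^\top=I$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $|A|=\sqrt{A^2}$. The constant $\mathcal C$ depends at most on a parameter $\epsilon\in(0,1)$ and may change between occurrences. In a hypothesis it is taken sufficiently large. The abbreviation w.h.p. means with probability at least $1-n^{-100}$.

For symmetric $C,A_1,\dots,A_m$ and $b\neq0$, the original and projected problems are
$$\min\{\langle C,X\rangle:\ \langle A_i,X\rangle=b_i\ (i\le m),\ X\succeq0\},\tag{$\mathcal P$}$$
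$$\min\{\langle PCP^\top,Y\rangle:\ \langle PA_iP^\top,Y\rangle=b_i\ (i\le m),\ Y\succeq0\}.\tag{$\mathcal{RP}$}$$
We say that a positive semidefinite (psd) matrix is *carried by* $V$ if its range lies in $V$. These are exactly the matrices $P^\top YP$ with $Y\succeq0$, so $(\mathcal{RP})$ is the restriction of $(\mathcal P)$ to them.

For $X\succeq0$ with $X\ne0$ we have
$$\delta(X)=\min_{t\ge0}\|I-t\sqrt X\|_F^2 .$$
This is the squared Bures–Wasserstein distance [21] from $I$ to the ray through $X$. For example, an orthogonal projector of rank $r$ has $\delta=n-r$. The deterministic counterpart of $(\mathcal{RP})$ is
$$\inf\{\langle C,X\rangle:\ X\text{ feasible for }(\mathcal P),\ (\operatorname{Tr}\sqrt X)^2\ge(n-t)\operatorname{Tr}X\}.\tag{$\mathcal P_t$}$$
Optimal values are denoted by $\sigma(\cdot)$, with value $+\infty$ for an infeasible problem.

**Proposition 1.**

(a) *Problem $(\mathcal P_t)$ is convex, and $\delta$ is convex on the psd matrices of a given positive trace. If $(1-\rho)X\preceq X'\preceq(1+\rho)X$ with $0\le\rho<1$, then $\delta(X')\le\delta(X)+2\rho n$.*

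(b) *For every nonempty convex set $\mathcal F$ of nonzero psd matrices,*
$$\inf_{X\in\mathcal F}\delta(X)=\sup\{n-\operatorname{Tr}(I-A)^{-1}:\ A\prec I,\ \langle A,X\rangle\ge0\text{ for all }X\in\mathcal F\}.$$

*Proof.* The Cauchy–Schwarz inequality gives
$$(\operatorname{Tr}\sqrt X)^2=\inf_{Q\succ0}\langle Q,X\rangle\operatorname{Tr}Q^{-1}.\tag{1}$$
The left side is therefore concave and monotone in $X$, which implies (a).

For (b), put $f(X)=\|I-\sqrt X\|_F^2=n-2\operatorname{Tr}\sqrt X+\operatorname{Tr}X$. This function is convex and continuous. The left side of (b) is its infimum over the closed cone generated by $\mathcal F$. Completing the square in $\sqrt X$ shows that $\inf_{X\succeq0}[f(X)-\langle A,X\rangle]$ equals $n-\operatorname{Tr}(I-A)^{-1}$ if $A\prec I$, and $-\infty$ otherwise. The conjugate of $f$ is finite near $0$, so Fenchel duality holds without a gap. ∎

## 3. Properties of Sparse Random Projections

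We begin with a martingale form of the sparse Hanson–Wright inequality of Zhou [22].

**Lemma 1.** *For symmetric $B$ we have $\operatorname{Var}(g^\top Bg)\le3\|B\|_F^2/\gamma$. Moreover, let each symmetric matrix $B_j$ be determined by $g_1,\dots,g_{j-1}$, with $\sum_j\|B_j\|_F^2\le v$ and $\|B_j\|\le L$. Then, with probability at least $1-2e^{-x}$,*
$$\Big|\sum_j(g_j^\top B_jg_j-\operatorname{Tr}B_j)\Big|\le\mathcal C\big(\sqrt{vx/\gamma}+Lx/\gamma\big).$$

*Proof.* If a vector has independent centered coordinates with variance $1$ and fourth moment $\mu_4$, its quadratic form has variance
$$2\sum_{i\ne j}B_{ij}^2+(\mu_4-1)\sum_iB_{ii}^2.\tag{2}$$
For $g$ we have $\mu_4\le3/\gamma$, which proves the first claim.

Next let $|\lambda|\le c\gamma/\|B\|$, with $c$ a small absolute constant. Conditionally on the Bernoulli variables, the usual Hanson–Wright estimate [23] gives
$$\mathbb E_\xi e^{\lambda g^\top Bg}\le\exp\Big(\sum_i\beta_iz_i\Big),\qquad z_i=\frac{\lambda B_{ii}}{\gamma}+\frac{\mathcal C\lambda^2\|Be_i\|^2}{\gamma^2}.$$
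Here $|z_i|\le\mathcal C|\lambda|\|Be_i\|/\gamma\le1$, so $\mathbb Ee^{\beta_iz_i}\le e^{\gamma(z_i+z_i^2)}$. It follows that
$$\mathbb Ee^{\lambda(g^\top Bg-\operatorname{Tr}B)}\le e^{\mathcal C\lambda^2\|B\|_F^2/\gamma}.$$
Iterate this bound over $j$ and apply Markov's inequality. ∎

We study $\mu I-PAP^\top$ by eliminating one row at a time. Fix $\mu\in\mathbb R$. For symmetric $A$ and $s\ge0$ with $sA\prec I$, put
$$R(s)=(I-sA)^{-1},\quad H(s)=I-R(s),\quad u(s)=s\mu+\operatorname{Tr}H(s),\quad w(s)=\|H(s)\|_F^2 .$$
For a row $g$, put $\pi=\mu-g^\top Ag$ and $q(s)=s\mu+g^\top H(s)g$. If the pivot $\pi$ is positive, define
$$A^+=A+Agg^\top A/\pi .$$
Eliminating this row leaves the Schur complement $\mu I-P'A^+P'^\top$, where $P'$ consists of the other rows. A superscript $+$ marks the quantities attached to $A^+$.

**Lemma 2.**

(a) *The function $u$ is concave, $u(0)=0$, and $su'(s)=u(s)-w(s)$. Each eigenvalue of $H(s)$ keeps its sign and is nondecreasing in absolute value.*

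(b) *If $t=(1-\tau)s$ with $0\le\tau\le1$, then $H(t)=(1-\tau)H(s)+\tau H(s)H(t)$. Consequently*
$$(1-\tau)u(s)+\tau w(t)\le u(t)\le(1-\tau)u(s)+\tau w(s).$$

(c) *Let $s>0$. If $q(s)>0$, then $\pi>0$. If $\pi>0$, then $sA^+\prec I$ exactly when $q(s)>0$, and in that case*
$$R^+(s)=R(s)+H(s)gg^\top H(s)/q(s).$$

(d) *If $\|sA\|\le1/2$, then $\operatorname{Tr}H(s)\ge-s\operatorname{Tr}A-2s^2\|A\|_F^2$.*

*Proof.* An eigenvalue $a$ of $A$ gives the eigenvalue
$$\frac{-sa}{1-sa}=-sa-\frac{s^2a^2}{1-sa}$$
of $H(s)$. Parts (a), (b) and (d) follow eigenvalue by eigenvalue. The same formula gives $H(s)\preceq-sA$, and so $q(s)\le s\pi$. The rest of (c) is the Sherman–Morrison formula. ∎

The next lemma shows that a form stays definite below the critical dimension. A very sparse row can overrun a barrier placed close to an eigenvalue. We prevent this with a second, exponential potential.

**Lemma 3.** *Let $A\prec I$ and $\mu+n-\operatorname{Tr}(I-A)^{-1}\ge(1+\epsilon)k$. If $\gamma k\ge\mathcal C\log^3n$, then $PAP^\top\prec\mu I$ w.h.p.*

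*Proof.* Put $\theta=\epsilon/28$ and $r_j=(1+\epsilon/2)k-(1+7\theta)j$, so that $r_j\ge\epsilon k/4$ for $j\le k$. Let $A^{(j)}$ be the matrix after $j$ eliminations. Let $s_j$ be the smallest $s$ at which its function $u$ equals $r_j$. Lemma 2(a) gives $w(s_j)\le r_j$. Write
$$R_j=(I-s_jA^{(j)})^{-1},\qquad \Xi_j=\operatorname{Tr}e^{\theta R_j}.$$
By concavity $s_0\le1-\epsilon/4$. Hence $\|R_0\|\le4/\epsilon$ and $\Xi_0\le2n$.

Let $K$ be a large multiple of $\theta^{-1}\log n$. Suppose that we have reached step $j$ and that $\|R_j\|\le K$. Abbreviate
$$r=r_j,\qquad\tau=(1+5\theta)/r\le\theta,\qquad t=(1-\tau)s_j,\qquad H=H(t).$$
Then $\|H\|\le K$, $w(t)\le r$ and $u(t)\ge(1-\tau)r+\tau w(t)$. By Lemma 1, except with probability $n^{-102}$, the next row satisfies
$$|g^\top Hg-\operatorname{Tr}H|\le\theta r,\qquad|g^\top H^2g-w(t)|\le\theta r.\tag{3}$$

On this event $q(t)\ge(1-2\theta)r$, so the pivot is positive. The matrix $Z=Hgg^\top H/q(t)$ satisfies
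$$\operatorname{Tr}Z\le\frac{w(t)+\theta r}{(1-2\theta)r}\le\tau w(t)+2\theta\le2 .$$
Therefore $u^+(t)=u(t)-\operatorname{Tr}Z\ge r-1-7\theta=r_{j+1}$. It follows that $s_{j+1}$ exists and that $s_{j+1}\le t$.

We stop if (3) fails or if $\|R_j\|>K$. It remains to bound the probability of the second event. On (3) we have $e^{\theta Z}\preceq I+\theta(1+2\theta)Z$, so
$$\mathbb E\big[\mathbf 1_{(3)}e^{\theta Z}\big]\preceq I+\theta\tau H^2\preceq e^{\theta\tau H^2}.$$
Lemma 2(b) gives $R(t)+\tau H^2\preceq(1-\tau)R_j+\tau I$, and these matrices commute. By the Golden–Thompson inequality,
$$\mathbb E\big[\mathbf 1_{(3)}\operatorname{Tr}e^{\theta(R(t)+Z)}\big]\le\operatorname{Tr}e^{\theta((1-\tau)R_j+\tau I)}\le\Xi_j+ne^\theta .$$
Lowering $t$ to $s_{j+1}$ moves the eigenvalues of the resolvent towards $1$. This adds at most another $ne^\theta$.

Thus $\mathbb E[\Xi_j\mathbf 1\{\text{step $j$ is reached}\}]\le\mathcal Cn^2$. The probability of reaching step $j$ with $\|R_j\|>K$ is at most $\mathcal Cn^2e^{-\theta K}\le n^{-102}$. A union bound shows that all $k$ pivots are positive w.h.p. ∎

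We now prove the converse, with an exponentially small failure probability. Take $\mu=0$ and $\theta=\epsilon/100$. For a matrix $A$ whose largest eigenvalue $\lambda$ is positive, put
$$\bar s=(1-\theta)/\lambda,\qquad d(A)=\max_{0\le s\le\bar s}u(s).$$
On this interval $R(s)$ and $H(s)$ have norm at most $1/\theta$. We also have $0\le d(A^+)\le d(A)\le n$. The following lemma says that, while $d(A)$ is large, each row lowers it by about one on average.

**Lemma 4.** *Let $\gamma\ge1/n$, $M=4/(\theta\gamma)$ and $D=\mathcal C\gamma^{-1}\log n$. If $d=d(A)>0$, there is a function $\zeta(g)\in[0,M]$ with $\mathbb E\zeta\ge1-9\theta$ such that*
$$d(A^+)\le d-\frac{\zeta d}{d+D}\qquad\text{whenever }g^\top Ag<0 .$$
*Moreover, $\zeta=0$ whenever $Ag=0$.*

*Proof.* We first bound $q$ uniformly on the interval $J=\{s\le\bar s:\ w(s)\le2(d+D)\}$. The nuclear norm of $H(s)$ is nondecreasing and at most $n/\theta$. Cut $J$ into at most $\lceil n/\theta\rceil$ pieces, on each of which this norm grows by at most $1$.

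On one piece, let $\hat H$ be the eigenvalue-wise maximum of the commuting matrices $H(s)$. Then $H(s)\preceq\hat H$, and
$$\operatorname{Tr}\hat H\le d+1,\qquad\|\hat H\|_F\le\sqrt{2(d+D)}+1,\qquad\|\hat H\|\le1/\theta .$$
By Lemma 1 and a union bound, the event
$$\mathcal E=\{q(s)\le(1+\theta)(d+D)\text{ for all }s\in J\}$$
has probability at least $1-\theta/M$.

Let $s_1$ be the largest $s\le\bar s$ with $w(s)\le(1-\theta)d$. Let $e$ be a unit eigenvector of $A$ for $\lambda$. Define
$$B=\begin{cases}H(s_1)^2&\text{if }s_1<\bar s,\\ H(s_1)^2+(d-w(s_1))ee^\top&\text{if }s_1=\bar s,\end{cases}\qquad\zeta=(1-6\theta)\min\Big\{\frac{g^\top Bg}d,M\Big\}\mathbf 1_{\mathcal E}.$$
Then $B\succeq0$ and $(1-\theta)d\le\operatorname{Tr}B\le d$. Lemma 1 gives $\mathbb E(g^\top Bg/d)^2\le4/\gamma$. Since $\min\{y,M\}\ge y-y^2/M$ for $y\ge0$, we obtain $\mathbb E\zeta\ge(1-6\theta)(1-3\theta)\ge1-9\theta$. If $Ag=0$, then $Bg=0$ and so $\zeta=0$.

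Assume now that $\mathcal E$ holds and that $g^\top Ag<0$. Let $s$ attain the maximum defining $d(A^+)$. If $s\le s_1$, Lemma 2(b) gives
$$d-u(s)\ge(1-s/s_1)(d-w(s_1)).\tag{4}$$
In particular, if $s\le(1-\theta^2)s_1$, then $d-d(A^+)\ge\theta^3d$. This suffices, because $D\ge M/\theta^3$.

So assume that $s>(1-\theta^2)s_1$. At a positive maximizer we have $(u^+)'(s)\ge0$, and hence $w^+(s)\le d$. The matrix $R^+(s)-R(s)$ has rank at most one and norm at most $1/\theta$. Therefore $w(s)\le2d+2\theta^{-2}$, so that $s\in J$. Lemma 2(a) and (b) give $H(s)^2\succeq(1-2\theta)H(s_1)^2$, and Lemma 2(c) gives
$$d-d(A^+)=\big(d-u(s)\big)+g^\top H(s)^2g/q(s).\tag{5}$$

When $s_1=\bar s$ we also need a lower bound on $\tau=1-s/\bar s$, which lies in $[0,\theta^2)$. Put $f=1/(1-s\lambda)$. Since $e^\top R^+(s)e\le1/\theta$,
$$\frac{(s\lambda f)^2\langle g,e\rangle^2}{q(s)}\le\frac1\theta-f\le\frac{f\tau}\theta .$$
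Here $\theta f\ge1-\theta$ and $s\lambda\ge1-2\theta$. Hence $\tau\ge(1-5\theta)\langle g,e\rangle^2/q(s)$, which we insert into (4).

In both cases of the definition of $B$, equation (5) now gives
$$d-d(A^+)\ge(1-5\theta)\frac{g^\top Bg}{q(s)}\ge\frac{\zeta d}{d+D}.\qquad∎$$

**Lemma 5.** *Let $X\succeq0$, $\langle A,X\rangle>0$ and $x\ge1$. If*
$$k\ge(1+\epsilon)\delta(X)+\mathcal C\gamma^{-1}(x+\log^2n),$$
*then $A$ is negative definite on $V$ with probability at most $2e^{-x}$.*

*Proof.* The hypothesis implies $\gamma\ge1/n$. Let $V_j$ be the span of the first $j$ rows. As long as $A$ is negative definite on $V_j$, define $A^{(j)}$ by
$$z^\top A^{(j)}z=\max_{v\in V_j}(z+v)^\top A(z+v).$$
Since $A^{(j)}\succeq A$, this matrix has a positive eigenvalue.

Suppose that $A$ is still negative definite on $V_{j+1}$. If $g_{j+1}\in V_j$, then $A^{(j)}g_{j+1}=0$ and the matrix is unchanged. Otherwise $g_{j+1}^\top A^{(j)}g_{j+1}<0$ and $A^{(j+1)}=(A^{(j)})^+$.

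Write $d_j=d(A^{(j)})$. Proposition 1(b) gives $d_0\le\delta(X)$. The function $\Psi(d)=d+D\log d$ is concave with derivative $(d+D)/d$. Lemma 4 therefore gives
$$\Psi(d_{j+1})\le\Psi(d_j)-\zeta_{j+1}.$$
Set $\zeta_j=1$ once the process has ended or has reached $d=0$.

Conditionally on the past, $\mathbb Ee^{-\theta\zeta_j/M}\le e^{-(1-10\theta)\theta/M}$. Thus, except with probability $e^{-x}$,
$$\sum_{j\le k_1}\zeta_j\ge(1-10\theta)k_1-Mx/\theta .$$
Fix a small absolute constant $c_0$. Take $k_1=\lceil(1+\epsilon)\delta(X)+\mathcal C_1\gamma^{-1}(x+\log^2n)\rceil$, with $\mathcal C_1$ large in terms of $\epsilon$ and $c_0$. On the event above, if the process has not ended by time $k_1$, then $d_{k_1}\le c_0$. Put $A'=A^{(k_1)}$. Lemma 2(d) with $s=\sqrt{c_0}/\|A'\|_F$ yields
$$\operatorname{Tr}A'\ge-3\sqrt{c_0}\,\|A'\|_F .$$

Group the remaining rows into blocks of size $\ell=\lceil2/\gamma\rceil$. Let $z\in V$ be the sum of one block divided by $\sqrt\ell$. Its coordinates are independent, with variance $1$ and fourth moment at least $3-2/\ell\ge2$. By Rosenthal's inequality their eighth moment is bounded by an absolute constant.

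Put $T=z^\top A'z-\operatorname{Tr}A'$. Formula (2) gives $\mathbb ET^2\ge\|A'\|_F^2$. Whittle's inequality [24] gives $\mathbb ET^4=O(\|A'\|_F^4)$. By Hölder's inequality, $\mathbb ET_+=\frac12\mathbb E|T|$ is at least a constant times $\|A'\|_F$. The Paley–Zygmund inequality then gives $\mathbb P(T\ge c_1\|A'\|_F)\ge c_1$ for an absolute $c_1>0$.

Choose $c_0$ so that $3\sqrt{c_0}<c_1$. Each block then has $z^\top A'z>0$ with probability at least $c_1$, independently of the others. This cannot happen if $A$ is negative definite on $V$. At least $x/c_1$ blocks are available, so the lemma follows. ∎

The last lemma of this section is needed only for problems with many constraints.

**Lemma 6.** *Let the columns of $G$ be $\ell$ fixed rows of $P$. Put $S=GG^\top/\ell$ and $\eta=\sqrt{\log n/(\gamma\ell)}$. Let $E$ be symmetric with $\|E\|_F^2\le\ell$ and $\|E\|\le\nu$, where $\nu\ge1$ and $\gamma\ell\ge\mathcal C\nu^2\log^3n$. For fixed unit vectors $a,a'$, w.h.p.:*

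(a) $|a^\top(S-I)a'|\le\mathcal C\eta$;

(b) $\big|\,\|E(S-I)a\|^2-\|E\|_F^2/\ell\,\big|\le\mathcal C\nu\eta$;

(c) $\|E(S-I)E\|\le\mathcal C(\nu+\log^2n)$;

(d) $\|G^\top EG-(\operatorname{Tr}E)I\|\le4\nu\ell$.

*Proof.* Part (a) is a case of Lemma 1.

For (b), put $y_j=E(g_jg_j^\top-I)a$ and $\Sigma_j=y_1+\dots+y_j$. Lemma 1 gives $\|Eg_j\|^2=\|E\|_F^2+O(\nu\eta\ell)$ for all $j$. Expanding $\|y_j\|^2$ and using (a) and $\nu^2/\ell\le\nu\eta$, we get
$$\sum_{j\le\ell}\|y_j\|^2=\ell\|E\|_F^2+O(\nu\eta\ell^2).$$
Each cross term $\langle\Sigma_{j-1},y_j\rangle$ is a centered quadratic form in $g_j$. Replace it by zero when $\|\Sigma_{j-1}\|>2\ell$. Its matrix then has Frobenius norm at most $2\nu\ell$. By Lemma 1, all partial sums of the modified cross terms are $O(\nu\eta\ell^2)$. Induction on $j$ gives $\|\Sigma_j\|\le2\ell$, so no replacement occurs. Expanding $\|\Sigma_\ell\|^2$ proves (b).

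For (c) we use the sharp matrix concentration inequality of Brailovskaya and van Handel [25, Section 2]. Combined with Young's inequality, it gives the following. For independent centered symmetric $n\times n$ matrices with $\|Z_j\|\le L$, w.h.p.
$$\Big\|\sum Z_j\Big\|\le\mathcal C\Big(\Big\|\sum\mathbb EZ_j^2\Big\|^{1/2}+v\log^{3/2}n+L\log^2n\Big),\qquad v^2=\sup_{\|N\|_F\le1}\operatorname{Var}\Big\langle N,\sum Z_j\Big\rangle .$$
Let $Z_j$ be the centered version of $\ell^{-1}Eg_jg_j^\top E\,\mathbf 1\{\|Eg_j\|^2\le2\ell\}$. By Lemma 1, $\mathbb E[\|Eg\|^4\mathbf 1\{\|Eg\|^2>2\ell\}]\le n^{-200}$, so the truncation is negligible. We have $L\le2$, $\|\sum\mathbb EZ_j^2\|\le2\nu^2$ and $v\le\mathcal C\nu^2/\sqrt{\gamma\ell}$. This proves (c).

For (d), apply Lemma 3 with $\epsilon=1/2$ to $A=\pm E/(2\nu)$ and $\mu=\operatorname{Tr}A+2\ell$. Its hypothesis holds by Lemma 2(d). ∎

## 4. Feasibility and Optimality Thresholds of the Projected Problem

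We can now state the main results.

**Theorem 7 (Feasibility Threshold).** *For every $\epsilon\in(0,1)$ there is a constant $\mathcal C$ for which each of the following holds with probability at least $1-n^{-10}$.*

(a) *Let $\mathcal F$ be a fixed convex set of nonzero psd matrices. If*
$$\inf_{X\in\mathcal F}\delta(X)\ge(1+\epsilon)k+\mathcal C\gamma^{-1}\log^3n,$$
*then no element of $\mathcal F$ is carried by $V$.*

(b) *Fix a nonzero psd matrix $X$ and symmetric matrices $A_1,\dots,A_m$. If*
$$k\ge(1+\epsilon)\delta(X)+\mathcal C\gamma^{-1}(m+\log n)\log n,$$
*then some $Y\succeq0$ satisfies $\langle PA_iP^\top,Y\rangle=\langle A_i,X\rangle$ for every $i$.*

*Proof.* (a) Adding rows only enlarges $V$. We may therefore assume that $\gamma k$ is as large as Lemma 3 requires and that $\inf_{\mathcal F}\delta>(1+\epsilon/2)k$. Proposition 1(b) supplies a matrix $A\prec I$ with $\langle A,\cdot\rangle\ge0$ on $\mathcal F$ and $n-\operatorname{Tr}(I-A)^{-1}\ge(1+\epsilon/2)k$. By Lemma 3, $PAP^\top\prec0$ w.h.p. Every nonzero $X$ carried by $V$ then has $\langle A,X\rangle<0$, so it lies outside $\mathcal F$.

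(b) Write $X=UU^\top$, where $U\in\mathbb R^{n\times r}$ has full column rank. Put $\tilde V=\{z\in\mathbb R^r:Uz\in V\}$. Let $\mathcal L$ be the span of the traceless parts of the matrices $U^\top A_iU$. Set $\rho=1/(4n^2)$, and take a $\rho$-net $\mathcal N$ of the Frobenius unit sphere of $\mathcal L$ with $|\mathcal N|\le(9n^2)^m$.

Fix $B\in\mathcal N$, and suppose that $B-\rho I$ is negative definite on $\tilde V$. Let $U^\dagger$ be the pseudoinverse of $U$, and let $Q$ be the orthogonal projector onto $\ker X$. By compactness,
$$B_\lambda=U^{\dagger\top}(B-\rho I)U^\dagger-\lambda Q$$
is negative definite on $V$ for all large $\lambda$.

On the other hand, the psd matrix $X_B=U(I+B/(2n))U^\top$ satisfies
$$\langle B_\lambda,X_B\rangle=\frac1{2n}-\rho r>0$$
for every $\lambda$. Proposition 1(a) gives $\delta(X_B)\le\delta(X)+1$. Apply Lemma 5 with $x=m\log(9n^2)+12\log n$. Its bound is uniform in $\lambda$, and the events increase with $\lambda$. Hence $B-\rho I$ is negative definite on $\tilde V$ with probability at most $2e^{-x}$. The same argument, with $I$ and $X$ in place of $B-\rho I$ and $X_B$, bounds the probability that $\tilde V=\{0\}$.

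After a union bound, $\tilde V\ne\{0\}$, and every $B\in\mathcal L$ has $z^\top Bz\ge0$ for some unit vector $z\in\tilde V$. Thus no element of $\mathcal L$ strictly separates $\mathcal L^\perp$ from the compact convex set
$$\{Z\succeq0:\ \operatorname{Tr}Z=1,\ \operatorname{range}Z\subseteq\tilde V\}.$$
This set therefore contains some $Z\in\mathcal L^\perp$. The matrix $rUZU^\top$ is carried by $V$, and
$$\langle A_i,rUZU^\top\rangle=\operatorname{Tr}(U^\top A_iU)=\langle A_i,X\rangle .\qquad∎$$

**Theorem 8 (Optimal Value).** *Put*
$$k_+=(1+\epsilon)k+\mathcal C\gamma^{-1}\log^3n,\qquad k_-=(1-\epsilon)k-\mathcal C\gamma^{-1}(m+\log n)\log n .$$
*For every problem $(\mathcal P)$, with probability at least $1-2n^{-10}$,*
$$\sigma(\mathcal P_{k_+})\le\sigma(\mathcal{RP})\le\sigma(\mathcal P_{k_-}).$$

*Proof.* For $t<\sigma(\mathcal P_{k_+})$, apply Theorem 7(a) to the feasible matrices with objective at most $t$. This gives $\sigma(\mathcal{RP})\ge t$.

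For $t>\sigma(\mathcal P_{k_-})$, choose a feasible point of $(\mathcal P_{k_-})$ with objective below $t$. Apply Theorem 7(b) to it, with the matrices $A_1,\dots,A_m,C$. This gives $\sigma(\mathcal{RP})\le t$.

In each case the events are nested in $t$, so the probability bounds persist in the limit. ∎

The lower bound holds for any number of constraints. The upper bound cannot avoid a term linear in $m$. For example, $I$ satisfies the constraints $X_{11}=1$, $X_{12}=\dots=X_{1m}=0$, and $\delta(I)=0$. A solution carried by $V$ requires a vector of $V$ whose first $m$ coordinates are $(1,0,\dots,0)$. For dense Gaussian $P$ and $k<m$, this has probability zero.

In this example all the constraints involve one row of $X$. When the constraints are spread out, many more are allowed.

**Theorem 9 (Many Constraints).** *Let $A_1,\dots,A_m$ be orthonormal. Let $X$ be feasible for $(\mathcal P)$, with $\operatorname{Tr}X=n$ and $\epsilon I\preceq X\preceq\chi I$. Let $\kappa\ge1$ satisfy*
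$$\langle|A_i|,X\rangle\le\kappa\ \text{ for all }i,\qquad\Big\|\sum_iy_iA_i\Big\|\le\kappa\|y\|_\infty\ \text{ for all }y .$$
*Suppose that*
$$k\ge(1+\epsilon)\delta(X),\qquad\gamma k\ge\mathcal C\kappa^4\chi\Big(1+\frac mk\Big)\log^7n.\tag{6}$$
*Then, with probability at least $1-n^{-10}$, there is a feasible $X'$ carried by $V$ such that*
$$|\langle C,X'-X\rangle|\le\mathcal C\kappa^2\sqrt{\frac{\chi\log^5n}{\gamma k}}\;\langle|C|,X\rangle .$$

*Proof.* Put $\nu=\sqrt\chi\log^2n$ and $\eta=\sqrt{\log n/(\gamma k)}$. Implied constants depend only on $\epsilon$. The constant in (6) is chosen last, so that $\nu\eta$ is as small as needed. We use disjoint blocks of rows and apply Lemma 6 conditionally on the earlier blocks. There are $O(n^7)$ applications in all.

Multiply $X$ and $b$ by $(\operatorname{Tr}\sqrt X/n)^2\in[\epsilon,1]$. Then $\|I-\sqrt X\|_F^2=\delta(X)$ and $X\succeq\epsilon^2I$. Let $\mathcal T$ be a union of orthonormal eigenbases of $C,A_1,\dots,A_m$, and define
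$$|N|_{\mathcal T}=\max_{a\in\mathcal T}\frac{|a^\top Na|}{a^\top Xa}.$$
Let $\Pi$ be the orthogonal projection onto the span of the $A_i$. Since $|\langle A_i,N\rangle|\le\kappa|N|_{\mathcal T}$, we have
$$\|\Pi N\|\le\kappa^2|N|_{\mathcal T},\qquad\|\Pi N\|_F\le\kappa\sqrt m\,|N|_{\mathcal T}.\tag{7}$$
Similarly, $|\langle C,N\rangle|\le\langle|C|,X\rangle|N|_{\mathcal T}$.

*Step 1: moving a factor of $X$ towards $I$, modulo $V$.* Put $X_0=(X-\theta I)/(1-\theta)$, where $\theta\le\epsilon^2/2$. Comparing eigenvalues gives
$$\|I-\sqrt{X_0}\|_F\le\frac{\|I-\sqrt X\|_F}{(1-\theta)(1-\sqrt\theta)}.$$
Fix $\theta=\theta(\epsilon)>0$ so small that $\|I-\sqrt{X_0}\|_F^2\le(1-\epsilon/4)k$. Put $\ell_1=\lfloor\epsilon k/24\rfloor$ and $\ell=\lfloor\epsilon\theta\ell_1/32\rfloor$.

Write $F\equiv F'$ if all columns of $F-F'$ lie in $V$. Start with $F=\sqrt{X_0}$, $H=I-F$ and $c=1$. While $d=\|H\|_F^2$ exceeds $\theta\ell_1/2$, form $S$ from $\ell$ new rows, put $\tau=\ell/d\le\epsilon/16$, and update
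$$F_{\rm new}=F\big(I-\tau(S-I)H\big),\qquad H_{\rm new}=(1-\tau)H-\tau H(S-I)H,\qquad c_{\rm new}=(1+\tau)c .$$
The matrix $H$ stays symmetric. Since $SH\equiv0$, the relation $F\equiv I-H$ is preserved.

Suppose that $d\le k$ and $\|H\|=O(\nu)$. Apply Lemma 6 to a constant multiple of $H$. For each fixed vector $f$, and each $\alpha\in[0,1]$, it gives
$$\|\alpha f-\tau H(S-I)f\|^2=\big(\alpha^2+\tau+O(\nu\eta)\big)\|f\|^2.\tag{8}$$
Take $\alpha=1-\tau$ and sum over the columns $f$ of $H$. This gives
$$d_{\rm new}=d-(1-\tau)\ell+O(\nu\eta k)\le d-(1-\epsilon/8)\ell .$$
By Lemma 6(c), one update multiplies $\max\{\|H\|,\nu\}$ by at most a constant. The assumption $\|H\|=O(\nu)$ therefore holds for the first $\lceil k/\ell\rceil=O(1)$ updates. The decrease in $d$ forces the loop to end within that many updates, after at most $(1-\epsilon/8)k$ rows.

Now take $\alpha=1$ and $f=F^\top a$ in (8), at each update. At the end of the loop,
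$$\|F^\top a\|^2=(1+O(\nu\eta))\,c\,a^\top X_0a\qquad(a\in\mathcal T).$$

*Step 2: an approximate solution.* Form $S$ and $S'$ from two new blocks of $\ell_1$ rows. Put
$$F'=F-(S-I)H,\qquad X_1=\frac{1-\theta}cF'S'F'^\top .$$
Since $F'\equiv I$, the psd matrix $X_1$ is carried by $V$. For $a\in\mathcal T$, Lemma 6(a) and (b) give
$$a^\top F'S'F'^\top a=\|F^\top a\|^2+d/\ell_1+O(\nu\eta)\,a^\top Xa .$$
Put $\theta_1=\theta-(1-\theta)d/(c\ell_1)$, which lies in $[\theta/2,\theta]$. Then $N_1=X-\theta_1I-X_1$ satisfies $|N_1|_{\mathcal T}=O(\nu\eta\theta_1)$.

*Step 3: correcting the constraints.* Let $J=\lceil10\log_2n\rceil$, $\ell_2=\lfloor\ell_1/(2J)\rfloor$ and $\theta_j=2^{1-j}\theta_1$. In round $j<J$, form $S=GG^\top/\ell_2$ and $S'=G'G'^\top/\ell_2$ from two new blocks of $\ell_2$ rows. Put $E_j=\Pi N_j$ and
$$\Delta_j=\frac{\theta_j}4(S+S')+\frac12(SE_jS'+S'E_jS),$$
$$X_{j+1}=X_j+\Delta_j,\qquad N_{j+1}=E_j+\frac{\theta_j}2I-\Delta_j .$$
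These definitions preserve the identity $\Pi(X-\theta_jI-X_j)=\Pi N_j$.

We claim that $|N_j|_{\mathcal T}=O(\nu\eta\theta_j)$, uniformly in $j$. Given this for one index $j$, inequalities (6) and (7) imply
$$\max\{\|E_j\|,\ \|E_j\|_F/\sqrt{\ell_2}\}\le\theta_j/16 .$$
Write $SE_jS'-E_j=(S-I)E_jS'+E_j(S'-I)$. Lemma 6(b) gives $\|E_jS'a\|=O(\theta_j)$. Lemma 6(a) then gives
$$|N_{j+1}|_{\mathcal T}=O\big(\theta_j\sqrt{\log n/(\gamma\ell_2)}\big)=O(\nu\eta\theta_{j+1}).$$
The constant here does not depend on the constant in the induction hypothesis, so the claim follows.

Lemma 6(d), applied to the two blocks together, gives $\|G^\top E_jG'\|\le\ell_2\theta_j/2$. Therefore
$$\Delta_j=\frac1{\ell_2}\begin{pmatrix}G&G'\end{pmatrix}\begin{pmatrix}\theta_jI/4&G^\top E_jG'/(2\ell_2)\\ G'^\top E_jG/(2\ell_2)&\theta_jI/4\end{pmatrix}\begin{pmatrix}G&G'\end{pmatrix}^\top$$
is psd and carried by $V$. We have used at most $k$ rows in total.

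Finally, $X-X_J=\theta_JI+N_1+\sum_{j<J}(N_{j+1}-E_j)$. Together with the preserved identity, this shows that $X_J$ is carried by $V$ and satisfies
$$\|\Pi(X-X_J)\|_F=O(n^{-9}),\qquad|X-X_J|_{\mathcal T}=O(\kappa^2\nu\eta).\tag{9}$$

*Step 4: exact feasibility.* Steps 1 to 3 do not use the feasibility of $X$. Apply them to each of the $2m$ targets $X\pm n^{-3}A_i$. By Proposition 1(a), these targets satisfy the other hypotheses after rescaling and changing $\epsilon,\chi,\kappa$ by constant factors. Call the resulting matrices $X_{i,\pm}$.

Let $B$ be a matrix of unit Frobenius norm in the range of $\Pi$. Some $i$ has $|\langle B,A_i\rangle|\ge m^{-1/2}\ge1/n$. By (9), one choice of sign gives
$$\langle B,X_{i,\pm}-X\rangle\ge n^{-4}-O(n^{-9})>0 .$$
By separation, $\Pi X$ is a convex combination of the matrices $\Pi X_{i,\pm}$. The same combination $X'$ of the $X_{i,\pm}$ is feasible and carried by $V$. The second estimate in (9) gives the bound on the objective. ∎

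## 5. The Semidefinite Relaxation of MAXCUT

Let $W$ be a symmetric weight matrix with zero diagonal. The MAXCUT relaxation maximizes $\frac14\sum_{i,j}W_{ij}(1-X_{ij})$ over psd matrices with unit diagonal. Theorem 9 applies with $m=n$ and $\kappa=1$. In this section $n\to\infty$, and the assertions about $P$ hold with probability tending to one.

**Corollary 1 (Sparsity Threshold).** *The projected MAXCUT relaxation is feasible if $\gamma k^2\ge\mathcal Cn\log^7n$. For $\gamma\le1/2$, it is infeasible if $\gamma k^2=o(n/\log n)$.*

*Proof.* The first claim is Theorem 9 with $X=I$.

For the second, let $p_i$ be the columns of $P$, so that the constraints read $p_i^\top Yp_i=1$. Suppose first that $\gamma k\le\frac12\log n$. Each column then vanishes with probability at least $4^{-\gamma k}\ge n^{-0.7}$, so some column vanishes.

Otherwise let $s_i$ be the number of nonzero entries of $p_i$, and put $y_i=(s_i-\gamma k)/\sqrt{\gamma k}$. Then
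$$\mathbb E\,y_ip_ip_i^\top=\frac{1-\gamma}{\sqrt{\gamma k}}\,I .$$
For independent symmetric matrices $Z_i$ of order at most $n$, Tropp's bound [26] gives
$$\mathbb E\Big\|\sum(Z_i-\mathbb EZ_i)\Big\|\le\mathcal C\Big\|\sum\mathbb EZ_i^2\Big\|^{1/2}\sqrt{\log n}+\mathcal C\big(\mathbb E\max_i\|Z_i\|^2\big)^{1/2}\log n .$$
Take $Z_i=y_ip_ip_i^\top$ or $Z_i=p_ip_i^\top$. By symmetry $\mathbb EZ_i^2$ is a multiple of $I$. Bernstein's inequality gives $\|\mathbb EZ_i^2\|=O(k)$ and $\mathbb E\max_i\|Z_i\|^2=O(k^2\log n)$. Since $k\log^2n\le2\gamma k^2\log n=o(n)$, the bound is $O(\sqrt{nk\log n})=o(n/\sqrt{\gamma k})$. Hence
$$\sum_ip_ip_i^\top\preceq2nI,\qquad\sum_iy_ip_ip_i^\top\succeq\frac n{4\sqrt{\gamma k}}\,I .$$
A feasible $Y$ would have $\operatorname{Tr}Y\ge1/2$, and so $\sum_iy_i\ge n/(8\sqrt{\gamma k})$. But this sum is centered with variance at most $n$, and $\gamma k=o(n)$. ∎

In particular, when $k$ is proportional to $n$, polylogarithmically many nonzero entries per column suffice.

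The quantity $\langle-W,X\rangle$ is four times the advantage of $X$ over a uniformly random cut. Denote its maximum by $\operatorname{adv}$ in the original relaxation and by $\operatorname{adv}_P$ in the projected one. Denote its maximum under the extra constraint $\delta(X)\le t$ by $\operatorname{adv}(t)$.

**Corollary 2 (Value of the Projected Relaxation).** *Suppose that $\gamma k^2/(n\log^7n)\to\infty$.*

(a) *If $\sqrt k\,\|W\|=o(\|W\|_F)$, then $\operatorname{adv}_P=(2+o(1))\sqrt k\,\|W\|_F$.*

(b) *For planar or toroidal graphs of bounded degree, with weights in $[-1,1]$ and $k/n$ bounded below, $\operatorname{adv}_P=\operatorname{adv}(k)+o(n)$.*

(c) *For the random graph $G(n,p)$ with fixed $p\in(0,1)$, and $k/n\to\alpha\in(0,1)$, we have $\operatorname{adv}_P/\operatorname{adv}\to\sqrt\alpha$.*

*Proof.* In every case Theorem 8 gives $\operatorname{adv}_P\le\operatorname{adv}((1+2\epsilon)k)$ for each fixed $\epsilon$. We let $\epsilon\to0$ at the end.

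(a) A feasible $X$ with $\delta(X)=t$ equals $\frac n{n-t}(I-H)^2$, where $\|H\|_F^2=t$. Since $\operatorname{Tr}W=0$,
$$\langle-W,X\rangle\le\frac n{n-t}\big(2\sqrt t\,\|W\|_F+t\|W\|\big).$$
The hypothesis forces $k=o(n)$, so this gives the upper bound. For the lower bound, take $X=I-2(1-\epsilon)\sqrt k\,W/\|W\|_F$. It has $\|X-I\|\to0$ and $\delta(X)\le(1+o(1))(1-\epsilon)^2k$. Since $\langle|W|,X\rangle\le2\sqrt n\,\|W\|_F$, the error in Theorem 9 is $o(\sqrt k\,\|W\|_F)$.

(b) Mixing with $I$ and using Proposition 1(a) gives $\operatorname{adv}((1+2\epsilon)k)\le(1+2\epsilon)\operatorname{adv}(k)$. As $\operatorname{adv}(k)=O(n)$, the upper bound follows.

By repeated use of the separator theorem [27], we can delete at most $\epsilon n$ edges and leave components of bounded size. Take a maximizer for $\operatorname{adv}(k)$ and set its entries between different components to zero. The result $X$ is an average of conjugates of the maximizer by diagonal sign matrices, so $\delta(X)\le k$. Its norm is bounded, and its objective is at least $\operatorname{adv}(k)-2\epsilon n$. Apply Theorem 9 to $(1-\epsilon)X+\epsilon I$.

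(c) Put $B=(\mathbb EW-W)/\sqrt{np(1-p)}$. Fix $a\in(0,1)$ and $z=\sqrt a+1/\sqrt a$. We use standard facts about Wigner matrices [28]. The norm $\|B\|$ tends to $2$. The diagonal entries of $(zI-B)^{-1}$ and $(zI-B)^{-2}$ converge uniformly to $\sqrt a$ and $a/(1-a)$, respectively.

By (1) with $Q=zI-B$, every feasible $X$ with $\delta(X)\le an$ satisfies
$$\langle B,X\rangle\le\Big(z-\frac{1-a}{\sqrt a}+o(1)\Big)n=(2\sqrt a+o(1))n .$$
Conversely, rescale $(zI-B)^{-2}$ to have unit diagonal. The result has bounded condition number, $\delta=(a+o(1))n$ and $\langle B,X\rangle=(2\sqrt a+o(1))n$.

The term $\langle-\mathbb EW,X\rangle$ is at most $n$ for every feasible $X$. It is $O(n)$ in absolute value when $\|X\|$ is bounded. In that case also $\langle|W|,X\rangle=O(n^{3/2})$, so the error in Theorem 9 is $o(n^{3/2})$. Letting $a$ tend to $\alpha$ from each side gives
$$\operatorname{adv}_P=(2\sqrt\alpha+o(1))\,n\sqrt{np(1-p)} .$$
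Letting $a\to1$ and using $\|B\|\to2$ gives the same formula for $\operatorname{adv}$, with $\alpha=1$. ∎

These asymptotic statements are consistent with Table 4 of [1], where $n=10^4$ and the edge density is $0.2$. Every run there with $\gamma k^2/n\le1.5$ is infeasible, and every run with $\gamma k^2/n\ge1.75$ is feasible. For $k/n=0.1$, the leading terms in (c) predict a relative quality of 97.4%, against reported values of 96.6% to 97.2%. By the same calculation the identity matrix alone scores 96.2%. Most of the reported quality is therefore the value of a random cut.

Some upper bound on $\chi$ in Theorem 9 is necessary. Take $W=I-\mathbf 1\mathbf 1^\top$, a dense Gaussian $P$, and $k=\alpha n$ with $\alpha\in(0,1)$. The matrix $\alpha\mathbf 1\mathbf 1^\top+(1-\alpha)I$ shows that $\operatorname{adv}(k)\ge(\alpha-o(1))n^2$.

If $X$ is feasible and carried by $V$, with $X\mathbf 1\ne0$, then $x=X\mathbf 1/\sqrt{\mathbf 1^\top X\mathbf 1}$ lies in $V\cap[-1,1]^n$. Let $v$ be the orthogonal projection of $\mathbf 1$ onto $V$. Then
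$$\mathbf 1^\top X\mathbf 1=\langle v,x\rangle^2\le\|v\|_1^2 .$$
By rotation invariance, $\|v\|_1/n$ tends to $\mathbb E|\alpha+\sqrt{\alpha(1-\alpha)}\,\xi|$ with $\xi$ standard normal. This limit is strictly less than $\sqrt\alpha$. Thus the deterministic description can fail when $\chi$ has order $n$, whereas (6) allows $\chi$ up to order $n/\log^7n$.

## 6. Conclusion

To first order, projecting the variable of an SDP to dimension $k$ amounts to imposing $(\operatorname{Tr}\sqrt X)^2\ge(n-k)\operatorname{Tr}X$. Up to logarithmic factors, this holds for arbitrary problems with at most $\gamma k$ constraints, and for the problems of Theorem 9 with up to $\gamma k^2$ constraints. In these ranges the density does not affect the leading term. A projection is accurate when the original problem has a nearly optimal solution with a sufficiently flat spectrum.

We have not optimized the logarithmic factors. We also have not determined the value when there are more than $k$ constraints and every good solution has an eigenvalue of order $n$. There the deterministic problem still gives a bound, but the last example shows that it need not be attained.
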